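# Exact Federated Random Forests for Heterogeneous Data: A Square-Root Law for Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated random forest should choose the same splits as a forest trained on the pooled data. The FedForest algorithm of Khellaf, Scornet, Bellet and Josse approximates this goal: with $B$ quantiles per client, some candidate threshold disagrees with the centralized one on at most a fraction $3/(2B)$ of the sample. We show that the centralized split can be recovered exactly, with high probability, at sublinear cost. For $n$ records, $K$ clients and $d$ features, our protocol exchanges $\tilde O(d\sqrt{Kn})$ bits per node of a tree of logarithmic depth. It handles variance, Gini impurity and entropy, and needs no margin, smoothness or similarity assumption. Because a bootstrap sample is itself an i.i.d. sample, it reproduces Breiman's forest on every fixed dataset. We prove a lower bound that matches up to logarithmic factors, already under covariate shift and for attaining three quarters of the best gain. For homogeneous clients the cost of exact recovery drops to $\tilde O(dK)$ bits.

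## 1 Introduction

Random forests [1] average CART trees [2], each grown by repeatedly choosing the threshold with the largest impurity reduction. When the records are divided among clients, evaluating a given threshold is cheap, since the gain depends on sums that clients can compute separately. Finding the best threshold is harder. There are up to $n-1$ candidates per feature, their gains can be nearly equal, and a different choice at one node can change the whole subtree below it.

Khellaf et al. [3] restrict the search to approximate pooled quantiles. Their Theorem 3.1 and Corollary 3.2 show that every centralized threshold is within rank distance $3/(2B)$ of a candidate. This bound forces agreement only when $B$ is of order $n$. It also concerns the nearest candidate, which need not be the selected one. We determine how much communication is needed for the *selected* split to be the centralized split.

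**Related work.** Exact distributed learners such as those of [4, 5] use communication that is at least linear in the sample size. Histogram methods [6] are cheaper but approximate. Ta and Vu [7], improving on Pham, Ta and Vu [8], find a split with additive error $\varepsilon$ in one streaming pass with $\tilde O(1/\varepsilon)$ space for bounded outcomes, and prove matching one-pass lower bounds. Moving one record across a split changes the gain by $O(1/n)$, so additive guarantees do not yield exact recovery at sublinear cost.

The closest algorithms are CLOUDS [9], BOAT [10] and SPIES [11], which discard intervals of thresholds using bounds on the gain. We use this idea too. We know of no sublinear bound for these methods that holds for every distribution. Our search is an instance of optimistic optimization [12], and our general sketch is a weighted version of the randomized quantile summaries of [13, 14]. Huang and Yi [15] study the communication cost of such summaries.

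The closest analyses concern maxima of random processes. Odlyzko [16] studies the search for the maximum of a simple random walk. Grill, Valko and Munos [17] bound the expected number of near-optimal grid points of Brownian motion. For CART we need such a bound for a nonlinear function of a vector-valued walk with arbitrary drift and possibly degenerate increments. We also need exponential tails, because the nodes depend on the data.

**Our contributions.** First, we prove **a distribution-free bound on near-optimal splits** (Section 3). At every scale, only polylogarithmically many intervals come within their own sampling noise of the best gain.

Next, we use this bound to obtain **exact recovery of centralized trees and forests** (Section 4). The protocol works under arbitrary heterogeneity, and has a much cheaper variant for homogeneous clients.

Finally, we prove **lower bounds for all interactive protocols** (Section 5). For the root split the results are as follows.

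| Training sample | Total bits for the exact split |
|---|---|
| Arbitrary dataset, no resampling | $\Omega(n)$ |
| Arbitrary distribution, or bootstrap of an arbitrary dataset | $\tilde\Theta(d\sqrt{Kn})$ |
| Homogeneous clients, with or without bootstrap | $\tilde O(dK)$ |

## 2 Problem Setting and Background

A record is a triple $(H,X,Y)$, where $H\in[K]$ is the client that holds it. Since we count bits, records have finite precision: $X\in[W]^d$ with $W\ge2$, and $Y$ is either an integer in $[-W,W]$ or a class in $[C]$. Ties are allowed, and our costs are polylogarithmic in $W$.

Clients communicate with a server that holds no data. We count bits in both directions, and a message sent to all clients is counted $K$ times. All parties share public randomness.

### 2.1 Centralized CART/RF Split Selection

For regression put $z_i=(1,y_i)$ and $D=2$. For classification let $z_i$ be the indicator vector of the class and put $D=C$. Thus $z_i\in\mathbb Z^D$ and $\|z_i\|^2\le2W^2$.

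Fix a node $\nu$ with sample $\mathcal S_\nu$, of which client $k$ holds $n_{\nu,k}$ records. Fix a feature $j$, write $x_i=x_{i,j}$, and set
$$s(t)=\sum_{i\in\mathcal S_\nu:\,x_i\le t}z_i,\qquad \sigma=s(W).$$
The impurity reduction at threshold $t$ is a function $\Phi_\sigma(s(t))$ of these additive statistics, as in [3, Theorem 3.5]. For variance,
$$\Phi_\sigma(s)=\frac1{\sigma_1}\Big(\frac{s_2^2}{s_1}+\frac{(\sigma_2-s_2)^2}{\sigma_1-s_1}\Big)-\frac{\sigma_2^2}{\sigma_1^2}\qquad(0<s_1<\sigma_1).$$
For a concave class impurity $\psi$, such as Gini or entropy, let $\bar\psi(s)=\|s\|_1\psi(s/\|s\|_1)$ and $\bar\psi(0)=0$. Then
$$\Phi_\sigma(s)=\frac{\bar\psi(\sigma)-\bar\psi(s)-\bar\psi(\sigma-s)}{\|\sigma\|_1}\qquad(0\le s\le\sigma).$$
Set $\Phi_\sigma=+\infty$ elsewhere. Perspectives of convex functions are convex, so $\Phi_\sigma$ is convex on $\mathbb R^D$. Our upper bounds use no other property of the criterion.

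The thresholds that respect the minimum leaf size form an integer interval $\mathcal T$. Features with $\mathcal T=\emptyset$ are skipped. Let $t^*$ be the smallest maximizer of the gain on $\mathcal T$, and let $g=\Phi_\sigma(s(t^*))$.

The *centralized tree* splits on the best of the features sampled at the node, breaking ties by feature index. It stores the midpoint between $t^*$ and the next observed value. Its depth is at most $M\ge1$, and its stopping rules depend on the node's class counts or first two moments and on the best gain. The federated and centralized trees use the same training sample and the same feature subsets, which are drawn independently of the data.

For a failure probability $\delta$, put $\Lambda=\ln(2ndKW/\delta)$. The notation $\tilde O$ hides fixed powers of $D$ and $\Lambda$.

### 2.2 Heterogeneity Scenarios

**General model.** The training sample consists of $n$ independent draws from an arbitrary law $P$ of $(H,X,Y)$. Following [3], we single out three special cases.

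- *Homogeneous clients:* $(X,Y)$ is independent of $H$.
- *Covariate shift:* the law of $Y$ given $(X,H)$ does not depend on $H$.
- *Outcome shift:* $X$ is independent of $H$.

**Bootstrap samples.** Take any fixed dataset in which client $k$ holds $n_k$ records. The server draws counts from the multinomial law with parameters $n$ and $(n_k/n)_k$, and each client draws that many of its records with replacement. This is Breiman's bootstrap. It is an instance of the general model, with $P$ the empirical distribution.

**Stratified samples.** Alternatively, each client draws a prescribed number $n_k$ of records from its own law $P_k$. This includes the client-stratified bootstrap of [3].

## 3 Federated CART

We search for $t^*$ through nested intervals. Fix an integer $2\le A\le W$ and let $\ell_{\max}=\lceil\log_AW\rceil$. For $0\le\ell\le\ell_{\max}$, divide the positive integers into consecutive intervals of length $A^{\ell_{\max}-\ell}$. Their nonempty intersections with $\mathcal T$ are the *blocks of level $\ell$*. Each block has at most $A$ children, and blocks of the last level are single thresholds.

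We estimate $s$ on a block to roughly the accuracy of that block's sampling noise (Section 3.1). This accuracy suffices to discard almost all blocks (Section 3.2). All proofs are in the appendices.

### 3.1 Candidate Split Generation

For a positive semidefinite matrix $\Sigma$, let $E(\Sigma)=\{\Sigma^{1/2}u:\|u\|\le1\}$. This ellipsoid has support function $v\mapsto\sqrt{v^\top\Sigma v}$, so it increases with $\Sigma$. For a block $J$, put
$$\Sigma_J=\sum_{i\in\mathcal S_\nu:\,x_i\in J}z_iz_i^\top .$$
An estimate $\hat s$ is *$h$-accurate on $J$* if $\hat s(t)-s(t)\in hE(\Sigma_J)$ for all $t\in J$. Throughout, $\eta=\delta/(8ndW^2)$.

**Proposition 3.1 (Sketch for arbitrary clients).** *Fix any data, and let client $k$ hold $n_{J,k}$ of the node's records in $J$. With $O(D^2\Lambda(1+\sqrt{n_{J,k}}))$ bits from client $k$, the server obtains an estimate that is $h$-accurate on $J$ with probability at least $1-\eta$, where $h=\sqrt{D\ln(2DW/\eta)}$.*

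For homogeneous clients, a few clients can stand in for the others at fine scales. We allow multiplicities in order to cover the bootstrap.

**Proposition 3.2 (Sketch for homogeneous clients).** *Fix $n$ records $(X_i,Y_i)$, each occurring $w_i=O(\Lambda)$ times in the training sample, and fix a node, a feature and a block $J$. Suppose the records are assigned to clients uniformly at random, subject to given client sizes. With $\tilde O(K)$ bits in total and $O(1)$ rounds, one client obtains an estimate that is $h$-accurate on $J$ with probability at least $1-\eta$, where $1\le h=\tilde O(1)$.*

**Optimistic scores.** The party that holds $\hat s$ computes
$$U(J)=\max_{t\in J,\ a\in[D],\ \pm}\Phi_\sigma\big(\hat s(t)\pm h\sqrt D\,\Sigma_J^{1/2}e_a\big).$$
Put $\kappa=2h\sqrt D$, and suppose that $\hat s$ is $h$-accurate. For each $t$, the $2D$ arguments above contain $s(t)$ in their convex hull, and they all lie in $s(t)+\kappa E(\Sigma_J)$. Convexity gives
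$$U(J)\ge\max_{t\in J}\Phi_\sigma(s(t)),\qquad U(J)\in\Phi_\sigma(N_J),\quad\text{where } N_J=\bigcup_{t\in J}\big(s(t)+\kappa E(\Sigma_J)\big).\tag{1}$$

### 3.2 Near-Optimal Impurity Reductions

On $\mathcal T$, the path $s$ stays in the convex set $\{\Phi_\sigma\le g\}$. A block can outscore the best split only if the path approaches the boundary of this set. The next theorem shows that a random path cannot do so often without crossing it.

**Theorem 3.3 (Few near exits from a convex set).** *Fix at most $2n$ pairs $(x_i,z_i)\in[W]\times\mathbb Z^D$ with $\|z_i\|^2\le2W^2$. Fix disjoint nonempty intervals $J_1<J_2<\cdots$ of $[W]$, a convex set $Q\subseteq\mathbb R^D$, and $\kappa\ge1$. For independent fair bits $\omega_i$, put*
$$s(t)=\sum_{x_i\le t}\omega_iz_i,\qquad\Gamma_b=\sum_{x_i\in J_b}z_iz_i^\top.$$
*Call $b$ an exit if $s(t)\notin Q$ for some $t\in J_b$. Call it a near exit if $s(t)+\kappa E(\Gamma_b)\not\subseteq Q$ for some $t\in J_b$. Let $L$ be the least positive integer with $(L+1)^De^{-L/8}\le1/W$, and let*
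$$m=LD\,\big\lceil1+32\kappa^2D\ln(4nW^2)\big\rceil.$$
*Then, for every $q\ge1$,*
$$\mathbb P\big(\text{no exit, and at least }(m+1)(q+1)\text{ near exits}\big)\le We^{1-q/44}.$$

Call a block $J$ a *competitor* if either

- $J$ lies to the left of $t^*$ and $\Phi_\sigma\ge g$ somewhere on $N_J$, or
- $J$ lies to the right of $t^*$ and $\Phi_\sigma>g$ somewhere on $N_J$.

The asymmetry accounts for exact ties. A *cell* is a region defined by at most $M$ conditions of the form $x_j\le t$ or $x_j>t$.

**Corollary 3.4 (Few competitors at every node).** *There is an integer $r=\tilde O(\kappa^2M)$, independent of $P$, with the following property. In the general model, with probability at least $1-\delta/2$, every cell, feature and level has fewer than $r$ competitors. With $r=\tilde O(\kappa^2(M+K))$, the same holds for stratified samples, and also when cells may be restricted to arbitrary subsets of clients.*

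## 4 Federated Forests

Corollary 3.4 lets the server keep only $r$ blocks per level.

> **Algorithm 1 (Exact federated tree).** At each depth, run steps 1–3 in parallel for all active nodes and their sampled features.
>
> 1. Collect the node summaries. Find the endpoints of $\mathcal T$ by $A$-ary search on the pooled counts. Start with the single block $\mathcal T$.
> 2. For $\ell=1,\dots,\ell_{\max}$, sketch and score the children of the retained blocks. Retain the $r$ blocks with the highest scores, breaking ties to the left.
> 3. Collect the exact sums $s(t)$ at the remaining thresholds, and take the smallest maximizer of the gain.
> 4. At each node, choose the best feature and apply the stopping rules. Obtain the midpoint by asking each client for its next value above the threshold. Broadcast the split.

**Theorem 4.1 (Exact recovery).** *Let $\delta\in(0,1)$. In each of the following settings, Algorithm 1 returns exactly the centralized tree with probability at least $1-\delta$, using $O(\log_AW)$ rounds per depth. Costs are per node and per sampled feature.*

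1. *In the general model, including the bootstrap of any fixed dataset, client $k$ exchanges*
$$\tilde O\big(\sqrt{AM\,n_{\nu,k}}+AM\big)\ \text{bits}.$$
2. *For stratified samples, or when the splits on $H$ of [3] are allowed, or both, the same bound holds with $M+K$ in place of $M$.*
3. *For homogeneous clients, on the original sample or on a bootstrap of it, all clients together exchange $\tilde O(AMK)$ bits.*

For a forest of $T$ trees, run the trees in parallel with $\delta/T$ in place of $\delta$. By part 1, on every dataset, the result equals Breiman's forest with probability at least $1-\delta$.

**Communication costs.** Take $A=2$. Since $\sum_k\sqrt{n_{\nu,k}}\le\sqrt{Kn}$, the root split costs $\tilde O(d\sqrt{Kn})$ bits when $K\le n$. The same bound holds at every node of a tree of polylogarithmic depth. For balanced clients, the corresponding budget in [3] is $B\approx\sqrt{n/K}$. At that budget their guarantee allows the nearest candidate to misplace about $\sqrt{Kn}$ records, whereas the split selected here misplaces none.

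**Rounds.** If $W$ is polynomial in $n$, the choice $A\approx n^\epsilon$ gives $O(1/\epsilon)$ rounds per depth. It multiplies the communication bound by at most $n^\epsilon$.

## 5 Lower Bounds

The cost of a protocol is the maximum total number of bits it exchanges. The number of rounds is unrestricted. In this section the minimum leaf size is one.

**Theorem 5.1 (The cost of heterogeneity).** *There are absolute constants $c_0,C_0>0$ such that the following holds. Let $K\ge2$, $n\ge C_0\max\{K,\ln(dn)\}$ and $W\ge5n^2$. Consider binary outcomes with variance, Gini impurity or entropy. Suppose that, for every law satisfying covariate shift, a protocol returns with probability at least $9/10$ a root split with at least $3/4$ of the best empirical gain. Then its cost is at least*
$$c_0\,\frac{d\sqrt{Kn}}{\ln(dn)}.$$
*For $d=1$ the same holds under outcome shift. Both statements also hold when gains are computed on a bootstrap of the sample.*

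Thus Theorem 4.1(1) is optimal at the root up to logarithmic factors, and exactness costs essentially no more than three quarters of the best gain. No sketch size $B$ independent of $n$ can ensure that fraction. By Theorem 4.1(3), the polynomial dependence on $n$ is caused by heterogeneity.

The randomness of sampling or resampling is also necessary.

**Proposition 5.2 (No resampling).** *Let $K=2$, $d=1$, $n$ be even and $W\ge2n$. A protocol that finds the best Gini split of every binary-labelled dataset with probability at least $9/10$ has cost $\Omega(n)$.*

## 6 Conclusion

Centralized CART splits can be reproduced exactly with communication of about the square root of each client's sample size. This is optimal for heterogeneous clients, while homogeneous clients need only polylogarithmically many bits each on average.

The results are theoretical. The logarithmic factors are large (Appendix A), the protocol uses more rounds than FedForest, and we make no claim about speed at moderate $n$ or about privacy. We have not determined the optimal dependence on $K$ in Theorem 4.1(2), or on $d$ under pure outcome shift.

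## Appendix A. Correctness and Communication Costs

**Proof of Theorem 4.1.** Use Proposition 3.1 in parts 1 and 2, and Proposition 3.2 in part 3. In all cases $\kappa=\tilde O(1)$. Take $r$ from Corollary 3.4. For a bootstrap sample, apply that corollary conditionally on the original data.

**Step 1: Accurate sketches.** Consider the sketches of all blocks, for all features, at all nodes of the *centralized* tree. There are at most $2ndW^2$ of them. In parts 1 and 2, condition on the training sample and the feature subsets. All the sketches are then accurate except with probability $2ndW^2\eta=\delta/4$.

In part 3, condition on the sequence $(X_i,Y_i)_i$, the multiplicities, the client sizes and the feature subsets. This determines the centralized tree. The assignment to clients remains uniform, because $(H_i)_i$ is i.i.d. and independent of the records and the multiplicities. A bootstrap multiplicity is at least $w$ with probability at most $1/w!$, so all multiplicities are $O(\Lambda)$ except with probability $\delta/4$. Proposition 3.2 and the same union bound now apply.

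Hence, with probability at least $1-\delta$, all these sketches are accurate and the conclusion of Corollary 3.4 holds. Assume this event.

**Step 2: The best threshold survives.** Suppose the algorithm has reached a node of the centralized tree. Its sample is the set of training records in a cell. Let $J^*$ be the block containing $t^*$ at some level. By (1), $U(J^*)\ge g$.

A block ranked ahead of $J^*$ either lies to its left and has score at least $g$, or lies to its right and has score greater than $g$. By (1), it is a competitor. There are fewer than $r$ competitors, so by induction on the level $J^*$ is always retained. Step 3 of the algorithm therefore returns $t^*$.

Splits on $H$, when allowed, are evaluated exactly from the per-client node summaries, as in [3]. Induction on the depth shows that the two trees agree. The leaf values are determined by the node summaries.

**Step 3: Costs.** Each level sketches at most $Ar$ disjoint blocks, in $O(1)$ rounds. By Cauchy–Schwarz, their total cost for client $k$ under Proposition 3.1 is
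$$O\big(D^2\Lambda\,(Ar+\sqrt{Ar\,n_{\nu,k}})\big).$$
Under Proposition 3.2 the total over all clients is $\tilde O(ArK)$. There are $\ell_{\max}=O(\Lambda)$ levels. Naming the blocks and carrying out the other steps costs $\tilde O(Ar)$ bits per client. Substituting $r$ proves the three bounds. ∎

For fixed $D$, the proofs give $r=O(M\Lambda^4)$ in part 1, and a cost of $O(\Lambda^4\sqrt{AMn_{\nu,k}}+AM\Lambda^6)$ bits for client $k$.

## Appendix B. Proofs

### B.1 The sketch for arbitrary clients

**Proof of Proposition 3.1.** Client $k$ sends its contribution to $s(\min J-1)$ and its contribution $\Sigma_k$ to $\Sigma_J$. This takes $O(D^2\Lambda)$ bits.

For each of its records in $J$, it computes $u_i=(\Sigma_k^\dagger)^{1/2}z_i$, where $\dagger$ denotes the pseudoinverse. Then $z_i=\Sigma_k^{1/2}u_i$, and $\sum_iu_iu_i^\top$ is an orthogonal projection. For each coordinate $a$ we therefore have $\sum_iu_{i,a}^2\le1$, and hence $\sum_i|u_{i,a}|\le\sqrt{n_{J,k}}$.

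For each $a$ and each sign, consider the nondecreasing function
$$F_{k,a,\pm}(t)=\sum_{x_i\le t}\max\{\pm u_{i,a},0\}.$$
Let $V_{k,a,\pm}$ be independent public variables, uniform on $[0,1)$. The client describes $\hat F_{k,a,\pm}=\lfloor F_{k,a,\pm}+V_{k,a,\pm}\rfloor$ by sending the first $t$ at which it reaches each positive integer. This requires at most $D(\sqrt{n_{J,k}}+2)$ thresholds in all. The server sets
$$\hat s(t)=s(\min J-1)+\sum_{k,a}\big(\hat F_{k,a,+}(t)-\hat F_{k,a,-}(t)\big)\Sigma_k^{1/2}e_a.$$

For fixed $t$, the rounding errors are independent and centered, and each ranges over an interval of length one. Thus $\langle v,\hat s(t)-s(t)\rangle$ is a sum of independent centered terms whose squared ranges add up to at most $2\sum_k\|\Sigma_k^{1/2}v\|^2=2v^\top\Sigma_Jv$. Hoeffding's inequality gives
$$\mathbb P\Big(|\langle v,\hat s(t)-s(t)\rangle|>\sqrt{\tau\,v^\top\Sigma_Jv}\Big)\le2e^{-\tau}.$$
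If $v^\top\Sigma_Jv=0$, the inner product is zero. Take $\tau=\ln(2DW/\eta)$, and apply a union bound over $t$ and over an orthonormal eigenbasis of $\Sigma_J$. The error then lies in $\sqrt{D\tau}\,E(\Sigma_J)$ for all $t\in J$. ∎

### B.2 The sketch for homogeneous clients

**Proof of Proposition 3.2.** The server collects and broadcasts $\sigma$, $s(\min J-1)$ and $\Sigma_J$. Put $u_i=w_i(\Sigma_J^\dagger)^{1/2}z_i$ for records in the node with $x_i\in J$, and $u_i=0$ for all others. With $\bar w=\max_iw_i$, we have $\sum_i\|u_i\|^2\le\bar wD$. Since
$$s(t)=s(\min J-1)+\Sigma_J^{1/2}\sum_{x_i\le t}u_i\qquad(t\in J),$$
it suffices to estimate the last sum within $\tilde O(1)$ in Euclidean norm. We use a chaining decomposition. Set
$$p=\lceil\log_2K\rceil,\qquad\tau=\ln\frac{(p+1)(2D+2)W^2}{\eta},$$
and fix a public number $G=\tilde O(1)$ with $G\ge\max\{2\tau,\bar wD\}$.

**Step 1: The estimator.** For $0\le l\le p$, let $\mathcal K_l$ consist of the $\lceil K/2^l\rceil$ largest clients. They hold a known fraction $\pi_l\ge2^{-l}$ of the $n$ records. The set $\mathcal K_p$ is a single client.

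Draw an independent uniform $V_i\in(0,1]$ for each record. For $l<p$, *mark* record $i$ at level $l$ if $V_i\le2^l\|u_i\|^2$. Let $\mathcal C_l$ be the set of feature values marked at level $l$. These sets increase with $l$.

Given $t\in J$, put $t_{-1}=\min J-1$ and $t_p=t$. For $0\le l<p$, let $t_l$ be the largest element of $\mathcal C_l\cup\{t_{-1}\}$ that is at most $t$. The estimate is
$$\sum_{l=0}^p\frac1{\pi_l}\sum_{i:\,H_i\in\mathcal K_l}u_i\,\mathbf 1\{\|u_i\|\le2^{-l},\ t_{l-1}<x_i\le t_l\}.\tag{2}$$

**Step 2: Communication.** The number of marks at level $l$ is a sum of independent indicators with mean at most $2^lG$. By Chernoff's bound it exceeds $3\cdot2^lG$ with probability at most $e^{-\tau}$. Clients first report their numbers of marks, and the sketch fails if this limit is exceeded.

Otherwise the server collects $\mathcal C_l$ and sends it to $\mathcal K_l$. For each $c\in\mathcal C_l$, each of these clients returns the integer vector $\sum w_iz_i$, taken over its node records with $x_i\in J$, $x_i\le c$ and $\|u_i\|\le2^{-l}$. This amounts to $O(KG)$ vectors per level.

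The server forwards the sets, the vectors and the fractions $\pi_l$ to the client in $\mathcal K_p$. That client obtains the terms $l<p$ of (2) by taking differences, and computes the term $l=p$ from its own data. The total cost is $\tilde O(K)$ bits.

**Step 3: Accuracy.** For an interval $I\subseteq J$, write $\mu(I)=\sum_{x_i\in I}\|u_i\|^2$. The probability that $I$ has no mark at level $l-1$ is at most $\exp(-2^{l-1}\mu(I))$. For $l\ge1$, the interval $(t_{l-1},t_l]$ has no such mark. So, except with probability $pW^2e^{-\tau}$,
$$\mu\big((t_{l-1},t_l]\big)\le2^{-l}G\quad\text{for all }t\text{ and }l.$$
The case $l=0$ holds because $G\ge\bar wD$.

Now fix $l$ and any interval $I$ with $\mu(I)\le2^{-l}G$. This family of intervals depends neither on the marks nor on the assignment to clients. The records of $I$ with $\|u_i\|>2^{-l}$ contribute at most $2^l\mu(I)\le G$ in norm.

For the other records, each coordinate of the reweighted sum over $\mathcal K_l$ is an unbiased estimate based on $\pi_ln$ draws without replacement. Its terms are bounded by $2^{-l}/\pi_l\le1$. For draws with replacement, its variance would be at most $\mu(I)/\pi_l\le G$. The expectation of a continuous convex function of a sum is no larger without replacement than with replacement [18, Theorem 4], so Bernstein's inequality applies. The coordinate error is at most $\sqrt{2G\tau}+4\tau/3\le2G$, except with probability $2e^{-\tau}$.

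A union bound over levels, intervals and coordinates shows that all the failure probabilities above add up to at most $\eta$. Outside these events, the error of (2) is at most $h=3(p+1)\sqrt D\,G$ for every $t$. ∎

### B.3 Near exits from a convex set

We first show that sufficient independent noise makes an exit almost as likely as a near exit.

**Lemma B.1.** *Let $L$ be as in Theorem 3.3, let $\Gamma\succeq0$, and let $Q'$ be closed and convex. Let $G_1,\dots,G_L$ be disjoint finite index sets with $\sum_{i\in G_l}z_iz_i^\top\succeq16\kappa^2\Gamma$ for each $l$. For independent uniform signs $\epsilon_i$, put $\xi_l=\frac12\sum_{i\in G_l}\epsilon_iz_i$ and $\xi=\sum_l\xi_l$. Then*
$$\mathbb P\big(\xi+\kappa E(\Gamma)\not\subseteq Q'\big)\le43\,\mathbb P(\xi\notin Q')+1/W.$$

*Proof.* Let $\mathcal G$ be the event that, for every $v\in\mathbb R^D$, at least $L/4$ indices satisfy $\langle v,\xi_l\rangle\le0$. We bound its complement by a symmetry argument in the style of Wendel [19].

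Represent $\xi_l$ in law as $\tau_l\xi'_l$, where the $\tau_l$ are independent uniform signs, and condition on the $\xi'_l$. By Sauer's lemma, the patterns $(\mathbf 1\{\langle v,\xi'_l\rangle>0\})_l$ take at most $(L+1)^D$ values as $v$ varies. If $\mathcal G$ fails, then $(\mathbf 1\{\tau_l=1\})_l$ agrees with one of these patterns in more than $3L/4$ places. Hoeffding's inequality gives
$$\mathbb P(\mathcal G^c)\le(L+1)^De^{-L/8}\le1/W.$$

Choose $l\in[L]$ uniformly and replace $\xi_l$ by an independent copy $\xi_l^*$. The new sum $\xi^*$ has the same law as $\xi$.

Condition on original signs for which $\mathcal G$ holds and $\xi+u\notin Q'$ for some $u\in\kappa E(\Gamma)$. Strict separation gives a vector $v$ with $\langle v,x\rangle<\langle v,\xi+u\rangle$ for all $x\in Q'$. Therefore $\xi^*\notin Q'$ whenever
$$\langle v,\xi_l^*\rangle-\langle v,\xi_l\rangle\ge\kappa\sqrt{v^\top\Gamma v}.\tag{3}$$
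With probability at least $1/4$, the chosen index has $\langle v,\xi_l\rangle\le0$.

Given $l$, the variable $Z=\langle v,\xi_l^*\rangle$ is a Rademacher sum with $\mathbb EZ^2\ge4\kappa^2v^\top\Gamma v$ and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. The Paley–Zygmund inequality and symmetry give
$$\mathbb P\Big(Z\ge\tfrac12\sqrt{\mathbb EZ^2}\Big)\ge\frac3{32},$$
which is also true if $Z\equiv0$. Thus (3) has conditional probability at least $3/128$. It follows that
$$\mathbb P(\xi\notin Q')=\mathbb P(\xi^*\notin Q')\ge\frac3{128}\Big(\mathbb P\big(\xi+\kappa E(\Gamma)\not\subseteq Q'\big)-\frac1W\Big).\qquad∎$$

**Proof of Theorem 3.3.** The path has finitely many possible values. Replace $Q$ by the convex hull of those that lie in $Q$. This leaves the exits unchanged and can only add near exits, so we may assume that $Q$ is closed.

Put $\lambda=16\kappa^2$. For $a\le b$, say that $b$ is *covered from $a$* if $\{a,\dots,b-1\}$ contains $L$ disjoint, possibly empty, sets $F$ that each satisfy $\sum_{c\in F}\Gamma_c\succeq\lambda\Gamma_b$.

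**Step 1: For each $a$, at most $m$ indices $b\ge a$ are not covered from $a$.** This is a determinant potential argument, as in [20]. Place the uncovered indices into $L$ bins, in increasing order. When $b$ arrives, the sum $S$ of the matrices in some bin satisfies $S\not\succeq\lambda\Gamma_b$, because $b$ is not covered. Put $b$ in that bin.

If the rank of $S$ does not increase, the range of $\Gamma_b$ lies in that of $S$. On this range, $S^{-1/2}\Gamma_bS^{-1/2}$ has an eigenvalue greater than $1/\lambda$. The product of the nonzero eigenvalues of $S$ then grows by a factor of at least $1+1/\lambda$.

This product is a positive integer, since up to sign it is a coefficient of the characteristic polynomial of an integer matrix. It is at most $(4nW^2)^D$, since the trace is at most $4nW^2$. As $\ln(1+1/\lambda)\ge1/(2\lambda)$, at most $1+2\lambda D\ln(4nW^2)$ insertions leave a bin with any given rank. Summing over the $D$ positive ranks and the $L$ bins proves the claim.

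**Step 2: Disjoint windows.** Discard the at most $m$ indices that are not covered from $1$. For each other $b$, let $a(b)$ be the largest index from which it is covered. Call $\{a(b),\dots,b\}$ its *window*.

If an index $c$ lies in the window of some $b>c$, then $b$ is not covered from $c+1$. By Step 1, each index therefore lies in at most $m+1$ windows. Greedy colouring in order of left endpoints divides the windows into at most $m+1$ classes, each consisting of disjoint windows. The classes are deterministic.

**Step 3: One class.** We charge near exits to exits, much as in the target-charging argument of [21]. Let $b_1<b_2<\cdots$ be the indices of one class. Let $\mathcal F_f$ be generated by the bits with $x_i\le\max J_{b_f}$, and let $\mathcal F_0$ be trivial. Let $I_f$ and $I'_f$ indicate that $b_f$ is an exit and a near exit, respectively. Both are $\mathcal F_f$-measurable.

The $L$ sets covering $b_f$ within its window define groups of records $G_1,\dots,G_L$ that satisfy the hypothesis of Lemma B.1 with $\Gamma=\Gamma_{b_f}$. These records lie strictly between $J_{b_{f-1}}$ and $J_{b_f}$. Condition on all bits outside the groups, which include those generating $\mathcal F_{f-1}$. Writing $\omega_i=(1+\epsilon_i)/2$, we have $s(t)=\xi+c(t)$ on $J_{b_f}$ for a fixed function $c$.

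Apply Lemma B.1 to $Q'=\bigcap_{t\in J_{b_f}}(Q-c(t))$, and average. This gives
$$\mathbb E[I'_f\mid\mathcal F_{f-1}]\le43\,\mathbb E[I_f\mid\mathcal F_{f-1}]+1/W.$$
Since $(1-I_f)(44/43)^{I'_f}\le1-I_f+I'_f/43$, we obtain
$$\mathbb E\big[(1-I_f)(44/43)^{I'_f}\mid\mathcal F_{f-1}\big]\le1+1/W.$$
There are at most $W$ indices, so the product of these factors has expectation at most $e$. By Markov's inequality, the class has no exit and at least $q$ near exits with probability at most $e(43/44)^q\le e^{1-q/44}$.

**Step 4: All classes.** If there are at least $(m+1)(q+1)$ near exits, some class contains at least $q$ of them. A union bound over the at most $W$ nonempty classes completes the proof. ∎

### B.4 Competitors at data-dependent nodes

**Proof of Corollary 3.4.** Draw $2n$ independent records from $P$, and retain each according to an independent fair bit. Exactly $n$ are retained with probability at least $1/(2n+1)$. Conditionally on this event, the retained records have the law of the training sample.

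Fix the $2n$ records. A *configuration* consists of a cell, a feature, a level, a side (left or right), and possible values of $\mathcal T$, $t^*$, $\sigma$ and $s(t^*)$. The number of configurations is at most
$$N_0=2d\,(2dW+1)^M\,W^4\,(2nW+1)^{2D}.$$
Each configuration fixes $g=\Phi_\sigma(s(t^*))$. Apply Theorem 3.3 to the records in its cell and to the blocks of its level on the chosen side of $t^*$. Take $Q=\{\Phi_\sigma<g\}$ for the left side and $Q=\{\Phi_\sigma\le g\}$ for the right side. Both sets are convex.

Suppose the retained sample has at least $r=2(m+1)(q+1)$ competitors for some cell, feature and level. Consider the configuration that has the realized values and the side with more competitors. It has no exit, because $t^*$ is the smallest maximizer. Every competitor on that side is a near exit, because $\Sigma_{J_b}\preceq\Gamma_b$. Hence the probability that the training sample has $r$ competitors somewhere is at most
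$$(2n+1)\,N_0\,We^{1-q/44}.$$
This is at most $\delta/2$ for a suitable integer $q=O((M+D)\Lambda)$. Since $L=O(D\ln(2D)+\ln W)$, we get $r=\tilde O(\kappa^2M)$.

For stratified samples, draw $2n_k$ records from each $P_k$ and condition on retaining $n_k$ of each. This event has probability at least $(2n+1)^{-K}$. Allowing subsets of clients multiplies $N_0$ by $2^K$. In either case, or both, it suffices to increase $q$ by $O(K\Lambda)$. ∎

### B.5 Lower bounds

We use the following theorem of Razborov [22]. Suppose two parties hold subsets of $[N]$ that share at most one element. Any public-coin protocol that decides whether the subsets intersect, with error at most $1/3$, exchanges $\Omega(N)$ bits.

**Proof of Theorem 5.1.** Write $\zeta=\ln(dn)$, and let $\mathsf C$ be the cost of the protocol.

**Step 1: A family of laws.** Fix an integer $m\le n$, client probabilities $\rho_k$, and numbers $\theta_{k,e}\in[-1,1]$ for $e\in[d]\times[m]$. Put $\bar\theta_e=\sum_k\rho_k\theta_{k,e}$ and $N=dm$.

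Let $Y$ be a uniform sign, independent of $H$. Given $(H,Y)=(k,y)$, the features are independent. Feature $j$ takes a lowest value with probability $2/5$ and a highest value with probability $2/5$. Otherwise it is a tuple $(b,a,q,f)$, where:

- $b$ is uniform on $[m]$;
- $a\in\{1,2\}$ equals $1$ with probability $(1+y\theta_{k,(j,b)})/2$;
- $q$ is uniform on $[n]$, independently;
- $f=y$.

The tuples are ordered lexicographically between the two extreme values. This uses at most $4mn+2\le W$ values. We call the tuples of feature $j$ with first entry $b$ the *segment* $e=(j,b)$.

If some feature is a tuple, then $X$ determines $Y$. If none is, then $Y$ is uniform given $(X,H)$. So the law satisfies covariate shift. For outcome shift take $d=1$ and set $f=1$ instead. Averaging over $y$ then shows that $X$ is independent of $H$. The rest of the proof applies to both versions.

**Step 2: A good split identifies a segment.** For a threshold that separates the two extreme values, put
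$$\varphi(j,t)=\operatorname{Cov}\big(\mathbf 1\{X_j\le t\},\mathbf 1\{Y=1\}\big)=\tfrac12\,\mathbb E\big[Y\mathbf 1\{X_j\le t\}\big].$$
The lowest value and each complete segment contribute zero. Between the halves $a=1$ and $a=2$ of segment $e$, we have $\varphi=\bar\theta_e/(20m)$. Everywhere in that segment $|\varphi|\le|\bar\theta_e|/(20m)+1/n$, because each value of $(b,a,q)$ has probability at most $1/n$.

Let $\hat\varphi$ be the empirical covariance, $\hat\alpha$ the fraction of the sample in the left child, and $\hat\beta$ the fraction of positive labels. By Hoeffding's inequality and a union bound over $O(dn^2)$ events, with probability at least $0.99$ all these splits satisfy
$$|\hat\varphi-\varphi|+1/n\le\varepsilon:=C_1\sqrt{\zeta/n},\qquad\hat\alpha,\hat\beta\in[0.39,0.61].\tag{4}$$
Here $C_1\ge1$ is absolute and $C_0$ is large. For a bootstrap sample, apply Hoeffding's inequality a second time and enlarge $C_1$.

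The Gini gain equals $2\hat\varphi^2/(\hat\alpha(1-\hat\alpha))$, and the variance gain is a fixed multiple of it. The entropy gain, in nats, is a mutual information. It is at least $8\hat\varphi^2$ by Pinsker's inequality, and at most the $\chi^2$ divergence $\hat\varphi^2/(\hat\alpha(1-\hat\alpha)\hat\beta(1-\hat\beta))$. Under (4), the Gini and entropy gains thus lie in $[8\hat\varphi^2,18\hat\varphi^2]$.

For $0<\gamma\le1$, choose $m=\lfloor\gamma/(500\varepsilon)\rfloor$. Say that $\theta$ *peaks at $e$* if $\bar\theta_e\ge\gamma$ and $|\bar\theta_{e'}|\le\gamma/2$ for all $e'\ne e$. In that case, under (4), some split has $|\hat\varphi|\ge0.96\,\gamma/(20m)$, while every split outside segment $e$ has $|\hat\varphi|\le0.54\,\gamma/(20m)$. Since
$$\frac{18}8\Big(\frac{0.54}{0.96}\Big)^2<\frac34,$$
the protocol identifies $e$ with probability at least $0.89$.

The client sizes can be drawn with public coins, and client $k$ can then generate its records from $\theta_k=(\theta_{k,e})_e$ alone. We thus have a protocol of cost $\mathsf C$ that finds the peak from the inputs $\theta_1,\dots,\theta_K$.

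**Step 3: Many clients.** Let $C_2$ be a large absolute constant, and suppose $\gamma:=C_2\sqrt{\zeta/K}\le1/4$. Take $\rho_k=1/K$. For $C_0$ large, $m\ge10$. We use the hide-and-seek problem of [23] (see also [24]) and include the short argument we need.

Under $\mathbb P_0$, let all $\theta_{k,e}$ be independent uniform signs. Under $\mathbb P_e$, give the signs in column $e$ mean $2\gamma$ instead. By Hoeffding's inequality, $\theta$ peaks at $e$ with $\mathbb P_e$-probability at least $1-2N\exp(-K\gamma^2/8)\ge0.99$. We can therefore fix all coins so that the resulting deterministic protocol satisfies
$$\frac1N\sum_e\mathbb P_e(\text{output}=e)\ge0.88.$$

The inputs that produce a transcript $\pi$ form a product $R_1\times\dots\times R_K$. Let $a_{k,e}(\pi)$ be the average of $\theta_{k,e}$ over $R_k$. Then
$$\frac{\mathbb P_e(\pi)}{\mathbb P_0(\pi)}=\prod_k(1+2\gamma a_{k,e}),\qquad\mathbb E_0\,a_{k,e}=0.$$
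Subadditivity of entropy and Pinsker's inequality give $\sum_ea_{k,e}^2\le2\ln(2^N/|R_k|)$. Summing over $k$ yields $\sum_{k,e}a_{k,e}^2\le2\ln(1/\mathbb P_0(\pi))$. There are at most $2^{\mathsf C}$ transcripts, so this has $\mathbb P_0$-expectation at most $2\mathsf C$.

Using $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$, the laws of the transcript satisfy
$$\frac1N\sum_e\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_e)\le\frac{8\gamma^2\mathsf C}N.$$
Pinsker's and Jensen's inequalities now give $0.88\le1/N+2\gamma\sqrt{\mathsf C/N}$. Since $N\ge10$,
$$\mathsf C\ge\frac{0.15\,N}{\gamma^2}=\Omega\Big(\frac d{\gamma\varepsilon}\Big)=\Omega\Big(\frac{d\sqrt{Kn}}\zeta\Big).$$

**Step 4: Few clients.** Otherwise $K<16C_2^2\zeta$, and we take $\gamma=1$. Divide the clients into two groups, each of probability $1/2$. Given a disjointness instance on $[N]$, each party simulates one group and uses the indicator vector of its set as $\theta_k$.

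A unique common element is a peak. The parties run the protocol, and exchange two more bits to check its output. This decides disjointness with error at most $0.11$. For $C_0$ large, $N$ is large, and so
$$\mathsf C=\Omega(N)=\Omega\big(d\sqrt{n/\zeta}\big)=\Omega\big(d\sqrt{Kn}/\zeta\big).\qquad∎$$

**Proof of Proposition 5.2.** Assume $n$ is large. Take labels $y_1,\dots,y_n\in\{\pm1\}$, listed in feature order, with partial sums $S_i$ and $S_n=0$. The Gini gain of the split after record $i$ is $S_i^2/(2i(n-i))$.

Put $f(i)=\frac12\sqrt{i(n-i)}$. For $i\le n/2$, choose $y_i=1$ if $S_{i-1}+1\le f(i)$, and $y_i=-1$ otherwise. Complete the sequence by $y_{n+1-i}=-y_i$. Since $f(1)\ge1$ and $f$ increases on the first half, $0\le S_i\le f(i)$ for all $i$. Every gain is therefore at most $1/8$.

As $S_{n/2}\le n/4$, the first half has at least $n/8$ negative labels. Each of them, unless it is last in that half, is followed by a positive label. This gives $N\ge n/8-1$ disjoint adjacent pairs $(-1,+1)$. By the greedy choice, reversing a pair raises the gain of the split inside it above $1/8$. It changes no other gain.

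Reserve, in order, four consecutive feature values $p+1,\dots,p+4$ for each pair and one value for each other record. Given a disjointness instance on the pairs, client 1 holds each positive record of a pair. It places the record at $p+2$ if the pair is in its set, and at $p+4$ otherwise. Client 2 places the negative record at $p+3$ if the pair is in its set, and at $p+1$ otherwise. The remaining records go to client 1.

A pair is reversed exactly when it belongs to both sets. The best split thus reveals the common element if there is one, and two more bits verify it. Razborov's theorem gives cost $\Omega(N)=\Omega(n)$. ∎
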